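\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sv}{\mathsf{v}}

\begin{document}

\begin{abstract}
We ask how large a safety envelope noisy data can certify when the safety set is unbounded.
We consider stabilizable linear systems with symmetric polyhedral constraints (at least one on the state), a small disturbance bound, and well-conditioned data whose noise stays a fixed fraction below that bound.
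First, we determine the largest certifiable volume up to constant factors.
For an experiment of fixed size and a disturbance amplitude $\varepsilon$, it has order $\varepsilon^{-\nu}$, where $\nu$ is read off the zero dynamics of the constraints.
Each stable or freely assignable mode adds $1$ to $\nu$, and each unstable mode adds $0$.
A Jordan block of size $j$ on the unit circle adds $(j+1)/2$ for envelopes of arbitrary shape, but only $pj(j+1)/(2pj+2)$ for sublevel sets of homogeneous polynomials of degree $p$, even with nonlinear feedback.
The data-driven program of Zhong, Zamani and Caccamo attains the exponent for $p=2$.
Then, we give a semidefinite program whose envelope, a sum of two ellipsoids, attains the exponent for arbitrary shapes.
For an inverted pendulum on an unbounded track, these two exponents are $6/5$ and $3/2$.
\end{abstract}

\title[Certifying Envelopes in Unbounded Safety Sets]{Certifying Envelopes in Unbounded Symmetric Safety Sets from Noisy Data: Sharp Volume Exponents}
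\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{sec1}
Safety requirements often involve only part of the state.
A vehicle may have to respect a speed limit wherever it is, and a balancing robot must stay upright however far it travels.
The safety set is then unbounded, and with an exact model one can sometimes keep an unbounded part of it invariant.
Noisy data do not support such a conclusion.
They cannot exclude a weak coupling from an unconstrained variable to a constrained one, and this coupling becomes dangerous far from the origin.
In this paper, we determine how much of the safety set can still be certified, and how the answer depends on the shape of the certificate.

Our starting point is the work of Zhong, Zamani and Caccamo~\cite{ZZC}.
They allow unbounded polyhedral safety sets, and they maximize the volume of an invariant ellipsoid, called a $\gamma$-robust safety invariant ($\gamma$-RSI) set, directly from data by means of the multipliers of~\cite{BDT1}.
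Other data-driven methods produce polytopes~\cite{BDT2,MG}, polyhedral or ellipsoidal tubes~\cite{WA}, polynomial sublevel sets~\cite{LBDT}, or, from exact data, ellipsoids that are nearly optimal for a trace criterion~\cite{DDP}.
To our knowledge, the growth of the certifiable volume with the quality of the data has not been determined for any of these shapes.

For known models, the qualitative picture is classical.
Boundedness of maximal admissible sets is tied to observability~\cite{GT}, and unbounded controlled invariant polyhedra are tied to controlled invariant subspaces~\cite{DH}.
Closest to our work, Saberi, Han and Stoorvogel~\cite{SHS} showed that the invariant zeros of the constraints govern semi-global constrained stabilization.
Zeros on the stability boundary are handled in that theory by low-gain feedback~\cite{Lin}, an idea that we also use.
It is known as well that invariant ellipsoids can be very conservative under persistent disturbances~\cite{VD}, and that no fixed polynomial degree or number of facets suffices to prove stability of all stable switched linear systems~\cite{AJ}.
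These results do not give growth rates under model uncertainty.

In this paper, we obtain matching upper and lower bounds.
We assume a stabilizable system, symmetric constraints, a small disturbance bound, and well-conditioned data whose noise does not saturate that bound.
Theorem~\ref{thm:main} gives the order of the largest certifiable volume for arbitrary sets, for polytopes with a bounded number of facets, for sublevel sets of homogeneous polynomials of each even degree, and for the program of~\cite{ZZC}.
All these orders coincide if no zero lies on the unit circle.
Otherwise, for an experiment of fixed size, each increase of the degree raises the exponent, and no finite degree reaches the optimum.
Theorem~\ref{thm:sdp} shows that one semidefinite program does reach it, without any knowledge of the zeros.

Section~\ref{sec2} fixes the setting and states the problem.
Section~\ref{sec3} contains the results, Section~\ref{sec4} evaluates them on the pendulum of~\cite{ZZC}, and Section~\ref{sec5} concludes.
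The proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $[x;u]$ for vertical stacking.
For $Q\succ0$, let $\cE(Q):=\{x\mid x^\top Q^{-1}x\le1\}$.
Outer Lebesgue measure is denoted by $\vol$.
A \emph{form} is a homogeneous polynomial.
We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ for a constant $c$, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.
Constants, including those in $O(\cdot)$, may depend on the matrices $A,B,C,D$ and the numbers $M,p,\mathsf f$ introduced below.
They never depend on $\gamma$, $\ell$, $N$, the particular data, or the envelope.

\subsection{System}
Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+d(t),\qquad d(t)\in\Delta(\gamma):=\{d\in\RR^n\mid d^\top d\le\gamma\},
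\end{equation}
with $\gamma>0$ known and $\Theta:=[A\ B]\in\RR^{n\times(n+m)}$ unknown.
The safety set and the input set are
\[
S:=\{x\in\RR^n\mid |Cx|_\infty\le1\},\qquad U:=\{u\in\RR^m\mid |Du|_\infty\le1\},
\]
and either may be unbounded.
With $H:=\diag(C,D)$, we call $z=[x;u]$ \emph{admissible} if $|Hz|_\infty\le1$.

\begin{assumption}\label{as:sys}
The pair $(A,B)$ is stabilizable, and $C\neq0$.
\end{assumption}

The data are $N$ transitions $x_i^+=\Theta z_i+d_i$ with unmeasured $d_i\in\Delta(\gamma)$, taken from one trajectory or from several.
We set
\[
\Gamma:=\frac1N\sum_{i=1}^Nz_iz_i^\top,\qquad
\cF:=\{\Theta'\mid x_i^+-\Theta'z_i\in\Delta(\gamma),\ i=1,\dots,N\}.
\]

Next, we recall the zero dynamics of the output $Hz$; see~\cite[Chapter 7]{TSH}.
Let $\cV^*$ be the largest subspace in which every $x$ admits an input $u$ with $H[x;u]=0$ and $Ax+Bu\in\cV^*$.
Let
\[
\cN:=\{z\mid Hz=0,\ \Theta z\in\cV^*\}.
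\]
Pick $F$ such that $[x;Fx]\in\cN$ for all $x\in\cV^*$.
The undisturbed trajectories in $\cN$ are those of the system
\begin{equation}\label{eq:zd}
x^+=(A+BF)x+Bv,\qquad x\in\cV^*,\quad [0;v]\in\cN.
\end{equation}
Let $\cR^*$ be its reachable subspace.
The map $Z$ induced by $A+BF$ on $\cV^*/\cR^*$ does not depend on $F$, and its eigenvalues are the \emph{invariant zeros}.
If $U$ is bounded, then $\cR^*=\{0\}$ and $Z$ is the restriction of $A$ to the unobservable subspace of $(C,A)$.

\begin{definition}\label{def:zeros}
Let $n_s$ be $\dim\cR^*$ plus the number of eigenvalues of $Z$ in the open unit disc, counted with multiplicity.
Let $(\lambda_b,j_b)$, $b=1,\dots,q$, be the eigenvalues and sizes of the complex Jordan blocks of $Z$ with $|\lambda_b|=1$.
Conjugate blocks are listed separately.
\end{definition}

An experiment can move far along $\cN$ without violating the constraints.
We therefore allow it to have length $\ell\ge1$ along $\cN$, and size of order one in the other directions.
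Let $\Pi$ be the orthogonal projection onto $\cN$, and set
\[
\Lambda:=I+(\ell-1)\Pi,\qquad R:=\ell/\sqrt\gamma .
\]
Thus $R$ is the signal-to-noise ratio along the zero dynamics.

\begin{assumption}\label{as:data}
For a fixed $M\ge1$, the data satisfy
\[
\Gamma\succeq M^{-2}\Lambda^2,\qquad |\Lambda^{-1}z_i|\le M,\qquad |d_i|\le(1-M^{-1})\sqrt\gamma,\qquad i=1,\dots,N.
\]
\end{assumption}

\begin{remark}\label{rem:data}
For $\ell=1$, the first two conditions describe an ordinary bounded and persistently exciting experiment.
The third excludes extreme noise realizations, which can reduce $\cF$ to a point.
For every $\ell$, the $n+m$ columns of $c\Lambda$ satisfy the first two conditions with $M$ independent of $\ell$.
For small $c$ and $\gamma$ these transitions are safe, because $H\Lambda=H$ and $C\Theta\Lambda=C\Theta$.
\end{remark}

\subsection{Problem Formulation}
A nonempty set $\Omega\subseteq S$ is a \emph{certified envelope} if for every $x\in\Omega$ there is an admissible $z=[x;u]$ such that
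\begin{equation}\label{eq:cert}
\Theta'z+d\in\Omega\qquad\forall\,\Theta'\in\cF,\ \forall\,d\in\Delta(\gamma).
\end{equation}
The input may depend on $x$ in any way.
A \emph{$\gamma$-RSI set}~\cite{ZZC} is an ellipsoid $\cE(Q)$ that has this property for the true matrix $\Theta$ under a linear law $u=Kx$.

\begin{problem}\label{prob}
Find the order of the largest volume of a certified envelope as a function of $\gamma$ and $\ell$, both for arbitrary sets and for the usual classes of shapes.
Find a convex program, built from the data, that attains the best order.
\end{problem}

\section{Main Results}\label{sec3}
\subsection{Largest Certifiable Volume}
We first restate the two programs of~\cite[Definitions 3.5 and 3.8]{ZZC}, after taking Schur complements.

\begin{definition}\label{def:op}
Let $\kappa\in(0,1)$ and $G_K:=[I;K]$.
Problem $OP_d$ maximizes $\det Q$ over $Q\succ0$, $K\in\RR^{m\times n}$ and $\epsilon_1,\dots,\epsilon_N>0$, subject to
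\begin{gather}
Q\succeq\frac{\gamma}{(1-\sqrt\kappa)^2}I,\qquad hG_KQG_K^\top h^\top\le1\ \text{ for all rows $h$ of $H$},\label{eq:op1}\\
\kappa v^\top Qv-w^\top G_KQG_K^\top w\ge\sum_{i=1}^N\epsilon_i\big(\gamma|v|^2-(v^\top x_i^+-w^\top z_i)^2\big)\quad\forall v,w.\label{eq:op2}
\end{gather}
The model-based problem $OP_m$ replaces~\eqref{eq:op2} by $\Theta G_KQG_K^\top\Theta^\top\preceq\kappa Q$.
\end{definition}

Taking $w=\Theta'^\top v$ in~\eqref{eq:op2} shows that $\Theta'G_K$ maps $\cE(Q)$ into $\sqrt\kappa\,\cE(Q)$ for all $\Theta'\in\cF$.
By~\eqref{eq:op1}, $\Delta(\gamma)\subseteq(1-\sqrt\kappa)\cE(Q)$.
Hence every feasible point of $OP_d$ gives a certified envelope and is feasible for $OP_m$.
We omit $\kappa=1$, which leaves no room for a disturbance.

Let $\sv_d$ be the supremum of $\vol\cE(Q)$ over all $\kappa$ and all feasible points of $OP_d$.
We compare it with the supremum of $\vol\Omega$ over three classes of certified envelopes:
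\begin{itemize}
\item $\sv_\infty$, over all of them;
\item $\sv_{\rm poly}$, over polytopes with at most $\mathsf f$ facets;
\item $\sv_p$, over sets $\{x\mid V(x)\le1\}$ with $V$ a positive definite form of even degree $p$. For $p=2$ these are the centered ellipsoids.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sys} hold.
There is an integer $\mathsf f_0$, depending only on $A,B,C,D$, with the following property.
For each $M\ge1$, even $p\ge2$ and $\mathsf f\ge\mathsf f_0$, there is $\gamma_0\in(0,1)$ such that, for all $\gamma\le\gamma_0$, all $\ell\ge1$ and all data satisfying Assumption~\ref{as:data}, each of the four volumes satisfies
\begin{equation}\label{eq:law}
\sv\asymp R^{\,n_s}\prod_{b=1}^q (T_b^*)^{\,j_b(j_b+1)/2},
\end{equation}
with $T_b^*$ given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
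$\sv$ & $T_b^*$\\
\midrule
$\sv_\infty$ & $R^{1/j_b}$\\
$\sv_{\rm poly}$ & $R^{1/j_b}$ if $\lambda_b$ is a root of unity, and $1$ otherwise\\
$\sv_p$ & $\min\{R^{\,p/(pj_b+1)},\ \gamma^{-p/2}\}$\\
$\sv_d$ & $\min\{R^{\,2/(2j_b+1)},\ \gamma^{-1/2}\}$\\
\bottomrule
\end{tabular}
\end{center}
In every row, the order is attained by a convex envelope with a linear controller.
\end{theorem}

The proof is given in the Appendix.
Since linear controllers attain every row, the differences between the first three rows are caused by the shape alone.

For intuition, take $x_1^+=x_1+u$ and $x_2^+=0$, with $|x_2|\le1$ and $|u|\le1$.
From the tip of an envelope of length $T$, the input moves the state inwards by at most one unit.
There, the data and the disturbance leave an uncertainty $\omega\approx\sqrt\gamma+T/R$ in $x_2^+$.
A rectangle tolerates $\omega\approx1$, which gives $T\approx R$.
The set $(x_1/T)^p+x_2^p\le1$ has width about $T^{-1/p}$ at unit distance from its tip, so it needs $\omega^p\lesssim1/T$.

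For an experiment of fixed size, the law reduces to one exponent per class.

\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{thm:main}, let $\ell=1$.
Then $\sv_\infty\asymp\gamma^{-\nu_\infty/2}$, $\sv_p\asymp\gamma^{-\nu_p/2}$ and $\sv_d\asymp\gamma^{-\nu_2/2}$, where
\[
\nu_\infty=n_s+\sum_{b=1}^q\frac{j_b+1}{2},\qquad
\nu_p=n_s+\sum_{b=1}^q\frac{j_b+1}{2}\cdot\frac{pj_b}{pj_b+1}.
\]
In particular, $\nu_2<\nu_4<\dots<\nu_\infty$ if some invariant zero lies on the unit circle, and all these exponents are equal otherwise.
\end{corollary}

Thus, for $\ell=1$, the relaxations in $OP_d$ cost only a constant factor against the best certified centered ellipsoid.

\begin{remark}
Theorem~\ref{thm:main} has two further consequences.
If $\gamma$ is fixed and $\ell\to\infty$, then $\sv_\infty$ grows like $\ell^{\nu_\infty}$, whereas $\sv_p$ and $\sv_d$ grow only like $\ell^{n_s}$.
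So a longer experiment eventually stops helping forms of a fixed degree along the modes on the unit circle.
Also, neither ellipsoids nor polytopes of bounded complexity dominate the other class (cf.~\cite[Remark 3.3]{ZZC}).
For $\ell=1$, a simple zero at $1$ contributes $2/3$ to the exponent of ellipsoids and $1$ to that of polytopes.
A simple conjugate pair on the unit circle that does not consist of roots of unity contributes $4/3$ and $0$, respectively.
\end{remark}

The same analysis covers known models.

\begin{corollary}\label{cor:model}
Let Assumption~\ref{as:sys} hold, and let $\gamma$ be sufficiently small.
If $n_s>0$, the ellipsoids that are feasible for $OP_m$ for some $\kappa$ have unbounded volume.
If $n_s=0$, put $\sigma:=\sum_bj_b(j_b+1)/2$.
Then the supremal volume of a $\gamma$-RSI set has order $\gamma^{-\sigma}$, while the supremal volume obtained from $OP_m$ over all $\kappa$ has order $\gamma^{-\sigma/2}$.
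\end{corollary}

\begin{remark}
Hence $OP_m$ may return only the square root of the optimal volume.
The reason is that the two conditions in~\cite[Theorem 3.4]{ZZC}, stated there as necessary and sufficient, are only sufficient.
For example, let $A+BK=\diag(0.6,0)$, $Q=\diag(100,1)$ and $\gamma=1/4$.
Then $\cE(Q)$ is robustly invariant, since $0.65^2+0.5^2<1$.
However, contraction forces $\sqrt\kappa\ge0.6$, and $\Delta(\gamma)\not\subseteq0.4\,\cE(Q)$.
The safety guarantees of~\cite{ZZC} for $\kappa<1$ are not affected.
\end{remark}

\subsection{Data-driven Computation of Envelopes of Optimal Order}
A single ellipsoid must both follow the slow motion and absorb the uncertainty.
We assign these two tasks to two ellipsoids, as in tube-based control~\cite{MSR}.
The program uses an arbitrary $\hat\Theta\in\cF$, which can be found by second-order cone programming.

\begin{definition}\label{def:ops}
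Given $\hat\Theta\in\cF$ and $\kappa\in(0,1)$, put $\kappa_1:=1$ and $\kappa_2:=\kappa$.
Problem $OP_s$ maximizes $\log\det Q_1$ over $\rho\in\RR$ and $W_k=[Q_k;Y_k]\in\RR^{(n+m)\times n}$ with $Q_k\succ0$, $k=1,2$, subject to
\begin{gather}
\rho\ge9\gamma,\qquad Q_2\succeq\frac{\rho}{(1-\sqrt\kappa)^2}I,\label{eq:s1}\\
\begin{bmatrix}\kappa_kQ_k&(\hat\Theta W_k)^\top\\ \hat\Theta W_k&Q_k\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\frac14&hW_k\\ (hW_k)^\top&Q_k\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\frac{\rho}{36\gamma}\Gamma&W_k\\ W_k^\top&Q_k\end{bmatrix}\succeq0,\label{eq:s2}
\end{gather}
for $k=1,2$ and all rows $h$ of $H$.
\end{definition}

\begin{theorem}\label{thm:sdp}
\begin{enumerate}
\item For any data and any feasible point of $OP_s$, the Minkowski sum $\cE(Q_1)+\cE(Q_2)$ is a certified envelope.
A safe input at $x$ is $u=Y_1Q_1^{-1}x_1+Y_2Q_2^{-1}x_2$, for any decomposition $x=x_1+x_2$ with $x_k\in\cE(Q_k)$.
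\item Let Assumptions~\ref{as:sys} and~\ref{as:data} hold.
Fix $\kappa\in(0,1)$ such that all uncontrollable eigenvalues of $(A,B)$ have modulus less than $\sqrt\kappa$.
For all sufficiently small $\gamma$ and all $\ell\ge1$, $OP_s$ is feasible, and the supremum of $\vol\cE(Q_1)$ over its feasible points is $\asymp\sv_\infty$.
Here the constants and the threshold on $\gamma$ may also depend on $\kappa$.
\end{enumerate}
\end{theorem}

The size of $OP_s$ is independent of $N$, and the program uses neither $\ell$ nor the zero dynamics.
For a controllable pair, any fixed $\kappa$ gives the optimal order.
The price is that the controller is in general not a static linear gain.

\section{Case Studies}\label{sec4}
We evaluate Corollary~\ref{cor:exp} on the linearized inverted pendulum of~\cite[Section 4]{ZZC},
\[
A=\begin{bmatrix}1&0.02&0&0\\0&1&0&0\\0&0&1.0042&0.0194\\0&0&0.4208&0.9466\end{bmatrix},\qquad
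B=\begin{bmatrix}0.0002\\0.0200\\-0.0004\\-0.0429\end{bmatrix},\qquad |u|\le5.
\]
The states are the position and the speed of the cart, followed by the angle and the angular speed of the pendulum.
The cart block is a Jordan block at $1$, and the pendulum block has eigenvalues close to $0.881$ and $1.070$.
Both blocks are controllable and their spectra are disjoint, so $(A,B)$ is controllable.
Since $U$ is bounded, the invariant zeros are the eigenvalues that are unobservable from the constrained states.
Table~\ref{tab} lists the resulting exponents.

\begin{table}[h]
\centering
\caption{Exponents $\nu$ of the certifiable volume $\gamma^{-\nu/2}$ for $\ell=1$.}\label{tab}
\begin{tabular}{llccc}
\toprule
Constrained states & Invariant zeros & $\nu_2$ ($OP_d$) & $\nu_4$ & $\nu_\infty$ ($OP_s$)\\
\midrule
position and angle & none & $0$ & $0$ & $0$\\
position & $0.881,\ 1.070$ & $1$ & $1$ & $1$\\
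speed and angle & $1$ & $2/3$ & $4/5$ & $1$\\
angle & $1$ (block of size $2$) & $6/5$ & $4/3$ & $3/2$\\
speed & $0.881,\ 1,\ 1.070$ & $5/3$ & $9/5$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

The first row is the specification of~\cite{ZZC}.
Its safety set is unbounded, yet the certifiable volume stays bounded as $\gamma\to0$.
In the fourth row the track is unbounded and only the angle is constrained.
There, the volume certified by $OP_s$ exceeds that of every certified centered ellipsoid by a factor of order at least $\gamma^{-3/20}$.
These statements are asymptotic, and we do not claim that $OP_s$ is better at any particular value of $\gamma$.

\section{Conclusions}\label{sec5}
Under Assumptions~\ref{as:sys} and~\ref{as:data} and for small disturbances, we determined the order of the largest volume that data can certify inside an unbounded symmetric safety set.
The shape of the envelope can affect this order only through invariant zeros on the unit circle, and a sum of two ellipsoids removes the loss.
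Our constants depend on the system and are not uniform as a zero approaches the circle.
Uniform estimates, nonhomogeneous polynomial certificates, and one-sided constraints are not covered here.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Throughout, $\gamma\le1$, so that $R\ge\gamma^{-1/2}\ge1$.
We begin with three lemmas.
The first describes $\cF$.

\begin{alemma}\label{lem:data}
For any data, $\Theta',\Theta''\in\cF$ and $v\in\RR^n$, the vector $e=(\Theta'-\Theta'')^\top v$ satisfies $e^\top\Gamma e\le4\gamma|v|^2$.
Under Assumption~\ref{as:data}:
\begin{enumerate}
\item $\|(\Theta'-\Theta)\Lambda\|\le2M\sqrt\gamma$ for all $\Theta'\in\cF$;
\item for each $z$, the set $\{\Theta'z+d\mid\Theta'\in\cF,\ d\in\Delta(\gamma)\}$ contains the ball with center $\Theta z$ and radius $\omega(z):=\sqrt\gamma+|z|/(M^2R)$.
\end{enumerate}
\end{alemma}

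{\bf Proof}:
We have $|(\Theta'-\Theta'')z_i|\le2\sqrt\gamma$ for all $i$, which gives the first claim.
Item (1) follows from $|\Lambda e|^2\le M^2e^\top\Gamma e$.
If $\|E\Lambda\|\le\sqrt\gamma/M^2$, then $|Ez_i|\le\sqrt\gamma/M$, so $\Theta+E\in\cF$.
For these $E$, the vectors $Ez$ fill a ball of radius $\sqrt\gamma|\Lambda^{-1}z|/M^2\ge|z|/(M^2R)$.
This gives (2). $\hfill\blacksquare$

\smallskip
The second lemma bounds the volume of a controlled invariant set by one length per Jordan block.
Its main step is a discrete inequality of Landau--Kolmogorov type.

\begin{alemma}\label{lem:upper}
There are linear maps $\varphi_b:\RR^n\to\mathbb C$, $b=1,\dots,q$, depending only on $A,B,C,D$, with the following property.
Let $\Omega\ne\emptyset$ be bounded, and suppose that every $x\in\Omega$ has an admissible $z=[x;u]$ with $\Theta z\in\Omega$.
Put $r_\Omega:=\sup_\Omega|x|$ and $T_b:=\max\{1,\sup_\Omega|\varphi_b|\}^{1/j_b}$.
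Then
\begin{equation}\label{eq:volup}
\vol\Omega\lesssim r_\Omega^{\,n_s}\prod_bT_b^{\,j_b(j_b+1)/2},
\end{equation}
and every such $z$ satisfies
\begin{equation}\label{eq:slow}
|\varphi_b(\Theta z)-\lambda_b\varphi_b(x)|\lesssim T_b^{\,j_b-1}.
\end{equation}
\end{alemma}

{\bf Proof}:
Every such $z$ starts an infinite admissible trajectory $x(t+1)=\Theta z(t)$ in $\Omega$.
We estimate along these trajectories.

\emph{Reduction to the zero dynamics.}
The subspaces $\cV_0:=\RR^n$ and $\cV_{t+1}:=\{x\mid\exists u:\ H[x;u]=0,\ Ax+Bu\in\cV_t\}$ decrease and become stationary after at most $n$ steps, so $\cV_n=\cV^*$.
Hence the linear map $(x(0),u(0),\dots,u(n-1))\mapsto x(0)+\cV^*$ vanishes whenever $Hz(0),\dots,Hz(n-1)$ vanish.
It is therefore a linear function of these bounded vectors, and $\dist(x(t),\cV^*)\lesssim1$ for all $t$.
The map $z\mapsto(Hz,\Theta z+\cV^*)$ has kernel $\cN$, so also $\dist(z(t),\cN)\lesssim1$.

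Fix a linear map $\pi:\RR^n\to\cV^*/\cR^*$ that extends the quotient map.
Since $z\mapsto\pi\Theta z-Z\pi x$ vanishes on $\cN$, we get
\[
\pi x(t+1)=Z\pi x(t)+O(1).
\]

\emph{Zeros outside the unit disc.}
Let $\xi$ be the component of $\pi x$ that belongs to these zeros, and let $Z_+$ be the corresponding block of $Z$.
Then $|\xi(0)|\lesssim|Z_+^{-t}\xi(t)|+\sum_{s\ge1}\|Z_+^{-s}\|$.
As $\xi(t)$ is bounded, letting $t\to\infty$ gives $|\xi(0)|\lesssim1$.

\emph{Zeros on the unit circle.}
Fix a block $(\lambda,j)$.
Scale its Jordan coordinates $\xi_1,\dots,\xi_j$ of $\pi x$ so that
\[
\xi_i(t+1)=\lambda\big(\xi_i(t)+\xi_{i+1}(t)\big)+O(1),\qquad \xi_{j+1}:=0.
\]
We use real coordinates for real blocks and conjugate coordinates for conjugate blocks.
Set $\varphi_b:=\xi_1$ and $T:=T_b$.
Iterating the recursion gives
\[
\lambda^{-t}\xi_1(t)=f(t)+O(t^j),\qquad f(t):=\sum_{i=0}^{j-1}\binom ti\xi_{i+1}(0).
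\]
Thus $|f(t)|\lesssim T^j$ at the $j$ points $t=0,\lceil T\rceil,\dots,(j-1)\lceil T\rceil$.
As $f$ is a polynomial of degree less than $j$, Lagrange interpolation yields $|f^{(i)}|\lesssim T^{j-i}$ on $[0,j\lceil T\rceil]$.
Now $\xi_{i+1}(0)$ is the $i$-th forward difference of $f$ at $0$, which is an average of $f^{(i)}$ over $[0,i]$.
Hence $|\xi_{i+1}|\lesssim T^{j-i}$ on $\Omega$, for $0\le i<j$.
The recursion for $\xi_1$ now gives~\eqref{eq:slow}.

The components treated so far, including $x+\cV^*$, are completed to a coordinate system of $\RR^n$ by $n_s$ further coordinates.
Each of these is $O(r_\Omega)$ on $\Omega$.
Multiplying all the bounds gives~\eqref{eq:volup}. $\hfill\blacksquare$

\smallskip
The third lemma is a low-gain design with a separate time scale for each block.

\begin{alemma}\label{lem:lower}
Let Assumption~\ref{as:sys} hold.
There are constants $T_0>n$, $\tau_0\ge1$ and $r>0$ that depend only on $A,B,C,D$, and a constant $c_0$, with the following property.
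Let $L\ge1$ and $T_b\ge T_0$, with equal values for conjugate blocks.
Then there are a gain $K$ and coordinates $x=\Phi\eta$ such that
\begin{equation}\label{eq:det}
|\det\Phi|\asymp L^{n_s}\prod_bT_b^{\,j_b(j_b+1)/2},\qquad\|\Phi^{-1}\|\lesssim1.
\end{equation}
The vector $\eta$ splits into at most $n$ groups $\eta_\alpha$, with the following associated quantities.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
$\alpha$ & $A_\alpha$ & $\tau_\alpha$ & $\beta_\alpha$\\
\midrule
$(b,s)$, $1\le s\le j_b$ & $(1-s/T_b)O_b$ & $T_b$ & $T_b^{\,j_b}/R$\\
$-$ & $A_-$ & $\tau_0$ & $L/R$\\
$\circ$ & $A_\circ$ & $\tau_0$ & $1/L$\\
\bottomrule
\end{tabular}
\end{center}
In this table, conjugate blocks are merged.
The matrix $O_b$ equals $\lambda_b$ if $\lambda_b$ is real, and is the plane rotation by $\arg\lambda_b$ otherwise.
The matrices $A_-$ and $A_\circ$ are fixed, and $\|A_\alpha\|\le1-1/\tau_\alpha$ for all $\alpha$.
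For $z=G_Kx$, the following hold.
\begin{enumerate}
\item If $\max_\alpha|\eta_\alpha|\le r$, then $z$ is admissible.
\item $\sqrt\gamma\,|\Lambda^{-1}z|\lesssim\sum_\alpha(\beta_\alpha+\sqrt\gamma)|\eta_\alpha|$.
\item If $\|E\Lambda\|\le2M\sqrt\gamma$ and $\Phi\eta^+=(\Theta+E)z+d$, then
\[
|\eta_\alpha^+-A_\alpha\eta_\alpha|\le\frac g{\tau_\alpha},\qquad g:=c_0\Big(\sum_{\alpha'}(\beta_{\alpha'}+\sqrt\gamma)|\eta_{\alpha'}|+|d|\Big).
\]
\end{enumerate}
\end{alemma}

{\bf Proof}:
\emph{A fixed basis.}
By pole placement in~\eqref{eq:zd}, choose $F$ such that $A+BF$ is Schur stable on $\cR^*$.
Let $\cV_g\subseteq\cV^*$ be the spectral subspace of $(A+BF)|_{\cV^*}$ for the closed unit disc.
The pair induced on $\RR^n/\cV_g$ is stabilizable.
We may thus change $F$, keeping its values on $\cV_g$, so that the induced map on $\RR^n/\cV_g$ is Schur stable.

Now the spectral subspace of $A+BF$ for the unit circle lies in $\cV_g$ and has the Jordan blocks $(\lambda_b,j_b)$.
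All other eigenvalues lie in the open disc, and their spectral subspace meets $\cV_g$ in dimension $n_s$.
Hence there is a real basis matrix $X=[(X_{b,i})\ X_-\ X_\circ]$, where $X_-$ has $n_s$ columns, such that
\begin{gather*}
(A+BF)X_{b,i}=(X_{b,i}+X_{b,i-1})O_b,\qquad 1\le i\le j_b,\quad X_{b,0}:=0,\\
(A+BF)X_-=X_-A_-,\qquad (A+BF)X_\circ=X_-A_{-\circ}+X_\circ A_\circ .
\end{gather*}
The columns of $G_FX_{b,i}$ and $G_FX_-$ lie in $\cN$.
Since $A_-$ and $A_\circ$ are Schur stable, we can choose the bases such that their norms are at most $1-1/\tau_0$ for some $\tau_0\ge1$.

\emph{Moving the eigenvalues off the circle.}
Fix a block and drop the index $b$.
For $s=1,\dots,j$, set
\[
P_s:=\sum_{i=1}^j(-s)^{i-1}T^{j-i+1}X_i .
\]
Substituting the relation for $(A+BF)X_i$ and shifting the summation index gives
\[
(A+BF)P_s=(1-s/T)P_sO-(-s)^jX_jO .
\]
The last term does not grow with $T$.
To remove it, fix $K_0$ such that $A+BK_0$ is Schur stable, and solve
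\[
(A+BK_0)\Xi_s-(1-s/T)\Xi_sO=(-s)^jX_jO .
\]
At $T=\infty$ this Sylvester operator is invertible, because $A+BK_0$ and $O$ have disjoint spectra.
So for large $T_0$ the solution exists, and $\|\Xi_s\|\lesssim1$.
Adding the two identities, we obtain
\begin{equation}\label{eq:eig}
A(P_s+\Xi_s)+B(FP_s+K_0\Xi_s)=(P_s+\Xi_s)(1-s/T)O .
\end{equation}
Define $\Phi$ and $K$ by
\[
\Phi:=[(P_{b,s}+\Xi_{b,s})\ \ LX_-\ \ X_\circ],\qquad
K\Phi:=[(FP_{b,s}+K_0\Xi_{b,s})\ \ LFX_-\ \ FX_\circ].
\]

\emph{Estimates.}
We have $\Phi=X\Sigma+\Xi$, where $\Xi=[(\Xi_{b,s})\ 0\ 0]$ and $\Sigma=\diag((\Sigma_b),LI,I)$.
Here $\Sigma_b$ is $\diag(T_b^{j_b},\dots,T_b)$ times the fixed invertible Vandermonde matrix $((-s)^{i-1})_{i,s}$, tensored with $I_2$ for a merged block.
Thus $\|\Sigma_b^{-1}\|\lesssim1/T_b$ and $\|\Xi\Sigma^{-1}\|\lesssim1/T_0$.
For large $T_0$, the matrix $X+\Xi\Sigma^{-1}$ and its inverse are therefore bounded.
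Since $\Phi=(X+\Xi\Sigma^{-1})\Sigma$, the gain $K$ is well defined and~\eqref{eq:det} holds.
Moreover, the rows of $\Phi^{-1}$ that belong to the group $\alpha$ are $O(1/\tau_\alpha)$.

Write $z=z'+z''$, where
\[
z':=G_F\Big(\sum_{b,s}P_{b,s}\eta_{b,s}+LX_-\eta_-\Big)\in\cN .
\]
Then $|z'|\lesssim R\sum_\alpha\beta_\alpha|\eta_\alpha|$ and $|z''|\lesssim\max_\alpha|\eta_\alpha|$.
Item (1) follows from $Hz=Hz''$, and item (2) follows from $|\Lambda^{-1}z|\le|z'|/\ell+|z''|$.

By~\eqref{eq:eig}, $\Phi^{-1}(A+BK)\Phi$ is block diagonal with blocks $A_\alpha$, apart from the term $A_{-\circ}\eta_\circ/L$ in the group ``$-$''.
That term is $O(\beta_\circ|\eta_\circ|)$.
Finally, $|Ez+d|\le2M\sqrt\gamma|\Lambda^{-1}z|+|d|$.
Item (3) now follows from (2) and the bound on the rows of $\Phi^{-1}$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:main} (upper bounds)}:
Let $a$ be a nonzero row of $C$, and let $\Omega$ be a certified envelope.
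For $x\in\Omega$, let $z$ be as in~\eqref{eq:cert}.
By Lemma~\ref{lem:data}, $\Omega$ contains the ball of radius $\omega(z)$ about $\Theta z$.
Since $|ay|\le1$ for all $y\in\Omega$, we get
\begin{equation}\label{eq:width}
\omega(z)\le1/|a| .
\end{equation}
Hence $r_\Omega\lesssim R$, and Lemma~\ref{lem:upper} applies.
By~\eqref{eq:volup}, it remains to show that $T_b\lesssim T_b^*$ for each block.
We drop the index $b$.
As $T^*\ge1$, we may assume $T>1$, so that $T^j=\sup_\Omega|\varphi|$.

\emph{Arbitrary envelopes.}
We have $T^j\lesssim r_\Omega\lesssim R$, as required.

In the other three cases $\Omega$ is compact.
Fix $x\in\Omega$ with $|\varphi(x)|=T^j$, and put $x^+:=\Theta z$ and $\omega:=\omega(z)$.
Since $|z|\gtrsim T^j$,
\begin{equation}\label{eq:omega}
\omega\gtrsim\sqrt\gamma+T^j/R .
\end{equation}

\emph{Forms.}
Let $\Omega=\{V\le1\}$.
By homogeneity, for all $y\in\RR^n$,
\begin{equation}\label{eq:hom}
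V(y)\ge\big(|\varphi(y)|/T^j\big)^p,\qquad V(y)\ge|ay|^p .
\end{equation}
Put $y(t):=x^++t\,a^\top/|a|$ and $f(t):=V(y(t))-1$.
Then $f$ is a polynomial of degree at most $p$.
For $|t|\le\omega$ we have $y(t)\in\Omega$, so $f(t)\le0$.
For the same $t$, \eqref{eq:slow} and~\eqref{eq:width} give
\begin{equation}\label{eq:tip}
|\varphi(y(t))|/T^j\ge1-O(1/T).
\end{equation}
By~\eqref{eq:hom} and Bernoulli's inequality, it follows that $|f|\lesssim1/T$ on $[-\omega,\omega]$.

On the other hand, at $t_0:=3/|a|$ we have $|ay(t_0)|\ge2$, so $f(t_0)\ge1$.
Lagrange interpolation at $p+1$ equally spaced points of $[-\omega,\omega]$, together with $\omega\le t_0$, gives
\[
1\le f(t_0)\lesssim\omega^{-p}/T .
\]
With~\eqref{eq:omega}, this yields $T\lesssim\gamma^{-p/2}$ and $T^{pj+1}\lesssim R^p$.

\emph{Problem $OP_d$.}
The previous case with $V(y)=y^\top Q^{-1}y$ gives $T\lesssim R^{2/(2j+1)}$.
Moreover, with $z=G_Kx$, \eqref{eq:hom} and~\eqref{eq:tip} give $\sqrt\kappa\ge V(x^+)^{1/2}\ge1-O(1/T)$.
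By~\eqref{eq:op1},
\[
\gamma|a|^2\le(1-\sqrt\kappa)^2aQa^\top\le(1-\sqrt\kappa)^2\lesssim T^{-2}.
\]
Hence $T\lesssim\gamma^{-1/2}$.

\emph{Polytopes.}
Only the case in which $\lambda$ is not a root of unity remains.
The polygon $\mathcal P:=\varphi(\Omega)/T^j$ lies in the closed unit disc and has at most $k:=2^{\mathsf f}$ vertices.
It contains the point $\zeta:=\varphi(x)/T^j$, which has modulus one.
By iterating~\eqref{eq:slow}, each of the points $\lambda^t\zeta$, $t=0,\dots,k$, lies within $O(1/T)$ of $\mathcal P$.
So some vertex $\zeta_t$ satisfies $\operatorname{Re}(\bar\zeta_t\lambda^t\zeta)\ge1-O(1/T)$, and hence $|\zeta_t-\lambda^t\zeta|^2\lesssim1/T$.
Two of these $k+1$ vertices coincide, so
\[
\min_{1\le t\le k}|\lambda^t-1|^2\lesssim1/T .
\]
The left side is a positive constant, so $T\lesssim1$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:main} (lower bounds)}:
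We apply Lemma~\ref{lem:lower} with $L=\theta R$ and $T_b=\theta T_b^*$.
The only exception is the row of polytopes, where we take $T_b=T_0$ if $\lambda_b$ is not a root of unity.
We first choose a small constant $\theta\in(0,1)$ and then a small $\gamma_0$.
Since $R\ge\gamma^{-1/2}$, the conditions $L\ge1$ and $T_b\ge T_0$ hold for small $\gamma_0$.
By Lemma~\ref{lem:data}(1), Lemma~\ref{lem:lower}(3) covers all $\Theta'\in\cF$.

In each case below, $\Omega$ is the image under $\Phi$ of a fixed convex body contained in $\{\max_\alpha|\eta_\alpha|\le r\}$.
So $G_Kx$ is admissible on $\Omega$, and~\eqref{eq:det} gives the volume in~\eqref{eq:law}.
It remains to check invariance and, in the last case, feasibility.

\emph{Arbitrary envelopes.}
Let $\Omega_\infty:=\{\Phi\eta\mid\max_\alpha|\eta_\alpha|\le r\}$.
We have $\beta_\alpha\le\theta$ for $\alpha\ne\circ$, and $\beta_\circ\le\sqrt\gamma/\theta$.
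We can thus choose $\theta$ and $\gamma_0$ such that $g\le r/4$ on $\Omega_\infty$ for all $d\in\Delta(\gamma)$.
Then $|\eta_\alpha^+|\le(1-1/\tau_\alpha)r+g/\tau_\alpha\le r$.

\emph{Polytopes.}
Choose fixed polytopic norms $\|\cdot\|_\alpha$ with $|\cdot|\le\|\cdot\|_\alpha\le2|\cdot|$, in which $A_\alpha$ has induced norm at most $1-1/(2\tau_\alpha)$.
If $\alpha=(b,s)$ and $\lambda_b$ is a root of unity, take the absolute value or the norm of a regular polygon that is invariant under $O_b$.
For all other $\alpha$, both $A_\alpha$ and $\tau_\alpha$ are fixed, so any sufficiently close approximation of the Euclidean norm works.
Let $\mathsf f_0$ be the total number of facets of these unit balls, and let $\Omega:=\{\Phi\eta\mid\max_\alpha\|\eta_\alpha\|_\alpha\le r\}$.
The blocks with $T_b=T_0$ have $\beta_\alpha\lesssim\sqrt\gamma$, so we can again ensure $g\le r/4$.
Then $\|\eta_\alpha^+\|_\alpha\le(1-1/(2\tau_\alpha))r+2g/\tau_\alpha\le r$.

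\emph{Forms.}
Let $V(x):=\sum_\alpha|\eta_\alpha|^p$, which is a convex positive definite form, and let $\Omega:=\{V\le r^p\}$.
By convexity of $t\mapsto t^p$, we have $|\eta_\alpha^+|^p\le(1-1/\tau_\alpha)|\eta_\alpha|^p+g^p/\tau_\alpha$.
Hence, for a constant $c_1$ that does not depend on $\theta$,
\[
V(x^+)\le\sum_\alpha\Big(1-\frac1{\tau_\alpha}+c_1(\beta_\alpha^p+\gamma^{p/2})\Big)|\eta_\alpha|^p+c_1|d|^p .
\]
By the definition of $T_b^*$,
\[
\tau_\alpha(\beta_\alpha^p+\gamma^{p/2})\le
\begin{cases}
2\theta,&\alpha=(b,s),\\
\tau_0(\theta^p+\gamma^{p/2}),&\alpha=-,\\
\tau_0(\theta^{-p}+1)\gamma^{p/2},&\alpha=\circ.
\end{cases}
\]
Choose $\theta$ and $\gamma_0$ such that these numbers are at most $\min\{1,r^p\}/(2c_1)$.
With $\tau:=\max_\alpha\tau_\alpha$, we obtain
\begin{equation}\label{eq:decay}
V(x^+)\le\Big(1-\frac1{2\tau}\Big)V(x)+c_1|d|^p,\qquad c_1\gamma^{p/2}\le\frac{r^p}{2\tau}.
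\end{equation}
So $\Omega$ is a certified envelope.

\emph{Problem $OP_d$.}
The values $T_b^*$ of this row are at most those of the row $\sv_2$.
So~\eqref{eq:decay} holds with $p=2$, for all $E$ with $\|E\Lambda\|\le2M\sqrt\gamma$.
Put $Q:=r^2\Phi\Phi^\top$ and $\kappa:=1-1/(2\tau)$, so that $\Omega=\cE(Q)$.
By~\eqref{eq:det}, the smallest eigenvalue of $Q$ is bounded below by a positive constant that does not depend on $\theta$.
Also,
\[
\gamma/(1-\sqrt\kappa)^2\le16\tau^2\gamma\le16\max\{\theta^2,\tau_0^2\gamma\}.
\]
Thus~\eqref{eq:op1} holds for small $\theta$ and $\gamma_0$.

For~\eqref{eq:op2}, write $w=\Theta^\top v+e$, and let $\psi(v,e)$ be its left side.
With $d=0$, \eqref{eq:decay} says that
\[
(\Theta+E)G_KQG_K^\top(\Theta+E)^\top\preceq\kappa Q\qquad\text{whenever }\|E\Lambda\|\le2M\sqrt\gamma .
\]
Taking $E=ve^\top/|v|^2$ shows that $\psi(v,e)\ge0$ whenever
\[
\chi(v,e):=4M^2\gamma|v|^2-|\Lambda e|^2\ge0 .
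\]
The S-lemma~\cite{PT} states that if a quadratic form $\psi$ is nonnegative wherever a quadratic form $\chi$ is, and $\chi$ takes a positive value, then $\psi\ge\mu\chi$ for some $\mu\ge0$.
Here $\mu>0$, because $\psi(0,\cdot)$ takes negative values.

Finally, $v^\top x_i^+-w^\top z_i=v^\top d_i-e^\top z_i$, and $(v^\top d_i-e^\top z_i)^2\ge\frac12(e^\top z_i)^2-\gamma|v|^2$.
Therefore
\[
\frac1N\sum_{i=1}^N\big(\gamma|v|^2-(v^\top x_i^+-w^\top z_i)^2\big)\le2\gamma|v|^2-\frac12e^\top\Gamma e\le\frac{\chi(v,e)}{2M^2}.
\]
So~\eqref{eq:op2} holds with $\epsilon_i=2M^2\mu/N$. $\hfill\blacksquare$

\medskip
{\bf Proof of Corollary~\ref{cor:exp}}:
For $\ell=1$ we have $R=\gamma^{-1/2}$.
Since $p/(pj_b+1)<1$, each minimum in the table is attained by its first entry.
Substituting into~\eqref{eq:law} gives the exponents.
The factor $pj/(pj+1)$ increases strictly to $1$ as $p\to\infty$. $\hfill\blacksquare$

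\medskip
{\bf Proof of Corollary~\ref{cor:model}}:
Apply Theorem~\ref{thm:main} to the data of Remark~\ref{rem:data} with $d_i=0$, and let $\ell\to\infty$.
A certified centered ellipsoid with a linear controller is a $\gamma$-RSI set, and feasible points of $OP_d$ are feasible for $OP_m$.
This proves the claim for $n_s>0$ and both lower bounds for $n_s=0$.

For the upper bounds, let $n_s=0$ and let $\Omega$ be a $\gamma$-RSI set.
It is bounded, so Lemma~\ref{lem:upper} applies, and $r_\Omega$ drops out of~\eqref{eq:volup}.
The argument for forms, with $p=2$ and $\omega=\sqrt\gamma$, gives $T_b\lesssim\gamma^{-1}$.
The argument that gave $T_b\lesssim\gamma^{-1/2}$ for $OP_d$ used only~\eqref{eq:op1} and the contraction of $\Theta G_K$, so it applies to $OP_m$. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:sdp}}:
For $x_k\in\cE(Q_k)$, put $z^{(k)}:=W_kQ_k^{-1}x_k$.
By Schur complements, \eqref{eq:s2} is equivalent to
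\begin{equation}\label{eq:geo}
\hat\Theta z^{(k)}\in\sqrt{\kappa_k}\,\cE(Q_k),\qquad|Hz^{(k)}|_\infty\le\tfrac12,\qquad z^{(k)}(z^{(k)})^\top\preceq\tfrac{\rho}{36\gamma}\Gamma
\end{equation}
for all such $x_k$.

(1) The vector $z=z^{(1)}+z^{(2)}$ is admissible.
Let $\Theta'\in\cF$.
The first claim of Lemma~\ref{lem:data} and the last condition in~\eqref{eq:geo} give $|(\Theta'-\hat\Theta)z^{(k)}|\le\sqrt\rho/3$.
Also, $|d|\le\sqrt\rho/3$ for $d\in\Delta(\gamma)$.
Hence $\Theta'z+d=\hat\Theta z^{(1)}+\hat\Theta z^{(2)}+d'$ with $|d'|\le\sqrt\rho$.
The first term lies in $\cE(Q_1)$.
By~\eqref{eq:s1}, $d'\in(1-\sqrt\kappa)\cE(Q_2)$, so the sum of the other two terms lies in $\cE(Q_2)$.

(2) By (1), every feasible point satisfies $\vol\cE(Q_1)\le\sv_\infty$.
It remains to construct a feasible point with $\vol\cE(Q_1)\gtrsim\sv_\infty$.

By the choice of $\kappa$, there are fixed $K_2$ and $Q_2\succ0$ with $(A+BK_2)Q_2(A+BK_2)^\top\prec\kappa Q_2$.
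Scale $Q_2$ so that $|HG_{K_2}x|_\infty\le\frac12$ on $\cE(Q_2)$.
Put $Y_2:=K_2Q_2$, and fix $\rho>0$ such that $Q_2\succeq\rho(1-\sqrt\kappa)^{-2}I$.
We have $\|\hat\Theta-\Theta\|\le2M\sqrt\gamma$ and $\Gamma\succeq M^{-2}I$.
So for small $\gamma$, both~\eqref{eq:s1} and the case $k=2$ of~\eqref{eq:geo} hold.

For $k=1$, take the envelope $\Omega_\infty$ and the gain $K$ from the proof of the lower bounds.
As $\hat\Theta\in\cF$, the matrix $\tilde A:=\Phi^{-1}\hat\Theta G_K\Phi$ maps $\{\max_\alpha|\eta_\alpha|\le r\}$ into itself.
Thus $\|\tilde A^t\|\le\sqrt n$ for all $t\ge0$.
The Kreiss matrix theorem~\cite[Section 4.9]{RM} states that every power-bounded $n\times n$ matrix $\tilde A$ admits a Hermitian $P$ with $\tilde A^*P\tilde A\preceq P$ and $I\preceq P\preceq cI$, where $c$ depends only on $n$ and the power bound.
Taking the real part of $P$, we obtain an ellipsoid that is invariant under $\hat\Theta G_K$, lies in $\Omega_\infty$, and has volume $\asymp\vol\Omega_\infty\asymp\sv_\infty$.

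On $\Omega_\infty$, the vector $z=G_Kx$ is admissible, and Lemma~\ref{lem:lower}(2) gives
\[
\gamma\,z^\top\Gamma^{-1}z\le M^2\gamma|\Lambda^{-1}z|^2\lesssim1 .
\]
Shrinking the ellipsoid by a constant factor therefore gives $Q_1$ and $Y_1:=KQ_1$ that satisfy~\eqref{eq:geo} for $k=1$, with $\vol\cE(Q_1)\gtrsim\sv_\infty$. $\hfill\blacksquare$

\end{document}
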